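# Minimax Limits of Linear Filter Calibration in Stationary Gaussian Noise: The Role of the Pilot

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how accurately a diagonally loaded filter can be evaluated and tuned from its training data when the channel vector (or mean return) is unknown and the dimension is proportional to the sample size $N$. For temporally white noise, Zhang, Rubio, Palomar, and Mestre gave a common solution for beamforming and portfolio selection, in which the choice of pilot is immaterial. We determine how far this can be extended. The noise is stationary and Gaussian. Its unknown matrix spectral density is bounded above and below and varies by at most $\eta$ over one Fourier bin. The channel has bounded norm, and the loading lies in a fixed compact subinterval of $(0,\infty)$. If $d$ is the distance from the pilot to the nearest pure tone, the minimax error in estimating the out-of-sample signal-to-noise ratio (SNR), mean-square error, or Sharpe ratio is of order $N^{-1/2}+\min\{\eta,1/d\}$. The minimax SNR loss in selecting the loading has the same order, provided the spectral bounds are wide enough. Portfolio selection corresponds to $d=0$. When $d$ stays bounded and no smoothness is imposed, we construct ill-conditioned models on which every linear filter design has, in the worst case, an arbitrarily small fraction of the SNR of the best loaded filter.**

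***Index Terms*—Diagonal loading, shrinkage, pilot sequence, colored noise, minimax lower bound, Toeplitz matrix, random matrix theory.**

## I. Introduction

A beamformer is built from an estimated channel vector and an estimated noise covariance matrix. A portfolio is built in the same way from estimated means and covariances of returns. With few samples per dimension, the covariance estimate is regularized by diagonal loading. The loading factor must then be chosen by predicting out-of-sample performance from the training data.

Zhang *et al.* [1] derived consistent predictions for Gaussian noise that is independent over time. They treat finance as the communication problem whose pilot is constant. Under independence this choice costs nothing, since a unitary change of the time coordinates maps any pilot to any other of the same energy.

Interference and asset returns may, however, be serially correlated. We ask whether some improved estimator can then provide the same guarantee. The answer depends on a single feature of the pilot, its distance from the pure tones, and the constant pilot is as bad as a pilot can be.

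### A. Literature Review

Loading factors were calibrated by random matrix methods in [2] for a known steering vector and in [3] for minimum variance portfolios. The estimators of [1] also account for channel estimation. They are closely related to generalized cross-validation, for which quantitative bounds with independent samples appear in [4].

For dependent samples, Atanasov *et al.* [5] corrected generalized cross-validation under a separable space–time covariance, with a correction expressed through the temporal covariance matrix. Rotationally invariant designs were treated in [6], and debiased ridge inference with temporally dependent covariates in [7]. Vinogradova *et al.* [8] estimated the Toeplitz temporal covariance of spatially white noise, and showed that a random rank-one signal does not affect consistency. To our knowledge, the dependence of the best possible calibration error on a deterministic pilot has not been determined.

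On the negative side, Pötscher [9] showed that estimating a spectral density at frequency zero is ill-posed. Constant and alternating regressors also play a special role in autocorrelation-robust testing [10]. Our lower bounds start from the same phenomenon: a narrow spectral peak can imitate a mean.

### B. Methodology and Contributions

We prove lower bounds for performance estimation and for loading selection that hold for every pilot. We then show that, for pilots near a tone, the obstruction applies to all linear filter designs. Finally, we attain both lower bounds up to constants, without assuming separability or a mixing rate.

The lower bounds use Le Cam's method [11]. The upper bounds use Gaussian integration by parts and concentration, as in [12], to derive approximate matrix Dyson equations [13]. The noise power identity is in the spirit of second-order Stein formulas [14], and our estimating equation is a variant of score matching [15].

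### C. Organization of the Paper

Section II formulates the problem and Section III states the results. Section IV applies them to beamforming and portfolios, and Section V discusses their scope. Proofs are in the Appendix.

### D. Notation

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and complex Gaussian variables are circular. Conjugation and conjugate transposition are written $(\cdot)^*$ and $(\cdot)^H$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\langle B,A\rangle=\mathrm{tr}(B^HA)$. For a square matrix, $\mathrm{Re}\,A=(A+A^H)/2$.

The constants $C,c_0>0$ may change from line to line. They, and all $O_P$ bounds, are uniform in $N$, the pilot, and $\eta$.

## II. Problem Formulation

### A. Signal Model

We observe
$$y(t)=h\,s(t)+n(t)\in\mathbb K^M,\qquad t=1,\dots,N,$$
where $h$ is unknown and the pilot $s\in\mathbb K^N$ is known, with $\|s\|^2=N$. The noise is a zero-mean stationary Gaussian process with
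$$R_k=\mathsf E[n(t+k)n(t)^H]=\frac1{2\pi}\int_0^{2\pi}F(\omega)e^{ik\omega}\,d\omega .$$
In finance, $\mathbb K=\mathbb R$ and $s(t)=1$.

Put $u=s^*/\sqrt N$ and $Z=N^{-1/2}[n(1),\dots,n(N)]$. The normalized data matrix is $X=hu^H+Z$. The channel estimate and loaded covariance of [1] are $\hat h=Xu$ and $\hat R=X(I-uu^H)X^H+\rho I$. The corresponding filter is
$$w_\rho=\frac{\hat R^{-1}\hat h}{1+\hat h^H\hat R^{-1}\hat h}=(XX^H+\rho I)^{-1}Xu. \tag{1}$$

### B. Design Criteria

For a filter $w$, let $g=h^Hw$ be its gain and $\nu=w^HR_0w$ its output noise power. The criteria of [1] are
$$\mathsf{SNR}=\frac{|g|^2}{\nu},\qquad \mathsf{MSE}=|1-g|^2+\nu,\qquad \mathsf{SR}=\frac{g}{\sqrt\nu}, \tag{2}$$
the last for $\mathbb K=\mathbb R$. We set $\mathsf{SNR}(0)=0$. These criteria describe the long-run performance of a trained filter that is held fixed.

## III. Main Results

### A. Assumptions and Further Definitions

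Let $M/N\to c\in(0,\infty)$. Fix $K\ge2$ and $\mathcal I=[\rho_-,\rho_+]$ with $0<\rho_-<\rho_+$. Constants may depend on $c$, $K$, and $\mathcal I$. For $\eta\in[0,K]$, possibly depending on $N$, let $\mathcal M(K,\eta)$ be the class of models satisfying:

**(A1)** $\|h\|^2\le K$ and $K^{-1}I\preceq F(\omega)\preceq KI$ for all $\omega$.

**(A2)** $\|F(\omega)-F(\omega')\|\le\eta$ whenever $|\omega-\omega'|\le2\pi/N$, with $F$ extended periodically.

The case $\eta=0$ is the temporally white model of [1]. For $\eta=K$, (A2) is no restriction.

Let $\Omega=[0,2\pi)$ if $\mathbb K=\mathbb C$, and $\Omega=\{0,\pi\}$ if $\mathbb K=\mathbb R$. Put $e_\omega=N^{-1/2}(e^{i\omega t})_{t=1}^N$, and define
$$d=\min_{\omega\in\Omega,\ \alpha\in\mathbb K}\|s-\alpha e_\omega\|,\qquad \varepsilon_N=N^{-1/2}+\min\{\eta,1/d\}, \tag{3}$$
with $1/0=\infty$. Choose $\omega_0\in\Omega$ maximizing $|e_\omega^Hu|$ and write $e=e_{\omega_0}$. Then
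$$|e^Hu|^2=1-d^2/N,\qquad \|uu^H-ee^H\|_F^2=2d^2/N. \tag{4}$$

For a criterion $\mathsf J$ in (2) and $\rho\in\mathcal I$, define the minimax estimation error and calibration loss by
$$\mathcal R_{\rm est}=\inf_{\hat{\mathsf J}}\sup_{\mathcal M(K,\eta)}\mathsf E\,|\hat{\mathsf J}-\mathsf J(w_\rho)|,$$
$$\mathcal R_{\rm cal}=\inf_{\hat\rho\in\mathcal I}\sup_{\mathcal M(K,\eta)}\mathsf E\Big[\max_{\rho\in\mathcal I}\mathsf{SNR}(w_\rho)-\mathsf{SNR}(w_{\hat\rho})\Big].$$
The infima run over all measurable functions of $X$. These may use $s$, $K$, and $\eta$.

### B. Lower Bounds

**Theorem 1:** For all sufficiently large $N$, every pilot, and every $\eta\in[0,K]$:

(a) $\mathcal R_{\rm est}\ge c_0\varepsilon_N$ for each criterion in (2) and each $\rho\in\mathcal I$.

(b) $\mathcal R_{\rm cal}\ge c_0\varepsilon_N$, provided $K\ge K_0(c,\mathcal I)$.

*Proof:* See Appendices A and B. ■

One might hope to avoid the loss by using a different kind of filter. For pilots near a tone, this is impossible.

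**Theorem 2:** Fix $d_0<\infty$ and $\delta\in(0,1)$. There exist $K$, $\mathcal I$, and $\theta>0$, depending only on $(c,d_0,\delta)$, with the following property for all large $N$. For every pilot with $d\le d_0$ and every measurable filter design $v(X)\in\mathbb K^M$, some model in $\mathcal M(K,K)$ and some deterministic $\rho\in\mathcal I$ satisfy
$$\mathsf E\,\mathsf{SNR}(v)\le\delta\,\mathsf E\,\mathsf{SNR}(w_\rho),\qquad \mathsf E\,\mathsf{SNR}(w_\rho)\ge\theta.$$
The noise in this model is nearly white in time: $(1-\delta)R\preceq F(\omega)\preceq(1+\delta)R$ for a diagonal matrix $R$.

*Proof:* See Appendix C. ■

### C. Estimators That Attain the Bounds

Let $\mathcal T$ be the space of complex $N\times N$ Toeplitz matrices, and let $P_{\mathcal T}$ be the orthogonal projection onto it. Stationary noise contributes a Toeplitz matrix to $\mathsf E[X^HX]$, while the signal contributes a multiple of $uu^H$. The next lemma measures how well the two are separated. Related stability results for near-characters appear in [16].

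**Lemma 1:** Let $\Delta=\|uu^H-P_{\mathcal T}(uu^H)\|_F$. For a universal constant $C$,
$$\frac{d}{C\sqrt N}\le\Delta\le\frac{\sqrt2\,d}{\sqrt N}.$$

*Proof:* See Appendix D. ■

Let $P$ be the orthogonal projection onto $\mathcal V=\mathcal T+\mathbb C\,uu^H$, and put
$$Q=\rho(X^HX+\rho I)^{-1},\qquad q=u^HQu.$$
Define $\hat A$ as the unique solution of the linear system
$$P(\hat AQ)=I,\qquad \hat A\in\mathcal V, \tag{5}$$
which has at most $2N$ unknowns. With $e'=e_{\omega_0+2\pi/N}$, set
$$B=\begin{cases}\dfrac{ee^H-e'e'^H}{|e^Hu|^2-|e'^Hu|^2},& d^2\le N/4\ \text{ and }\ \eta d\le1,\\[3mm] \dfrac{uu^H-P_{\mathcal T}(uu^H)}{\Delta^2},&\text{otherwise.}\end{cases} \tag{6}$$
We estimate the gain and noise power of $w_\rho$ by
$$\hat g=q\,\langle B,\hat A\rangle,\qquad \hat\nu=\|u-\hat AQu\|^2. \tag{7}$$

To obtain $\hat{\mathsf J}$, substitute (7) into (2), using $\mathrm{Re}\,\hat g$ for SR. Clip SNR, MSE, and SR to $[0,K^2]$, $[0,2+K/\rho]$, and $[-K,K]$, respectively. These intervals contain the true values, and any value in them may be used if $\hat\nu=0$. Let $\hat\rho$ maximize the estimated SNR over $\mathcal I$ to within $1/N$.

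**Theorem 3:** For every pilot, uniformly over $\mathcal M(K,\eta)$,
$$\mathsf E\sup_{\rho\in\mathcal I}|\hat g-g|\le C\varepsilon_N,\qquad \mathsf E\sup_{\rho\in\mathcal I}|\hat\nu-\nu|\le CN^{-1/2}.$$
Moreover, $\mathsf E\sup_{\mathcal I}|\hat{\mathsf J}-\mathsf J|\le C\varepsilon_N$, and the expected SNR loss of $\hat\rho$ is at most $C\varepsilon_N$. Thus both bounds of Theorem 1 are sharp up to constants.

*Proof:* See Appendix E. ■

**Corollary 1:** For a sequence of pilots, the following are equivalent:

1. $d\to\infty$.
2. For every $K$ and $\mathcal I$, some filter design $v$ satisfies $\mathsf E\,\mathsf{SNR}(v)\ge\mathsf E\max_{\mathcal I}\mathsf{SNR}(w_\rho)-o(1)$ uniformly over $\mathcal M(K,K)$.

*Proof:* If $d\to\infty$, apply Theorem 3. Otherwise apply Theorem 2 along a subsequence on which $d$ is bounded. ■

## IV. Applications

### A. Beamforming

If the peak of the periodogram $N^{-1}|\sum_ts(t)e^{-i\omega t}|^2$ is at most $N/2$, then $d^2\ge N/2$. For such pilots, unknown noise color does not change the order of the error, which remains $N^{-1/2}$.

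Intermediate rates also occur. Reversing the signs of any $k$ symbols of a real constant pilot, with $1\le k\le N/8$, gives $d^2=4k(1-k/N)$. For $\eta=K$, the minimax error is then of order $k^{-1/2}$, however large $N$ is.

### B. Portfolio Optimization

Here $d=0$, so the rate is $N^{-1/2}+\eta$. Without a restriction on spectral variation, no estimator of the out-of-sample Sharpe ratio is uniformly consistent. For $\eta=N^{-\alpha}$, the rate is $N^{-\min\{\alpha,1/2\}}$.

The variance criterion [1, eq. (21)] equals $\nu/(1-q)^2$. Theorem 3 gives an estimator of it with error $O_P(N^{-1/2})$ for every pilot. The additional difficulty therefore lies entirely in the expected return.

## V. Conclusions and Discussion

Under (A1)–(A2), the best possible calibration depends on the pilot only through $d$, up to constants. The guarantee of [1] extends to all bounded noise spectra in (A1) exactly when $d\to\infty$.

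The results assume Gaussian noise and loading bounded away from zero, and the constants are not optimized. The choice in (6) uses $\eta$, except when $d=0$ or $d^2>N/4$. The example in Theorem 2 has a large spatial condition number and a small SNR, both independent of $N$. Finally, (2) measures long-run performance. Conditional performance on the first few snapshots after training is a different target, which our lower bounds do not address.

## Appendix

By (A1), the covariance of $\mathrm{vec}\,Z$ lies between $(KN)^{-1}I$ and $KN^{-1}I$. Gaussian concentration [17] gives
$$\|f(Z)-\mathsf Ef(Z)\|_{L^p}\le C\,\mathrm{Lip}(f)\sqrt{p/N},\qquad p\ge2, \tag{8}$$
where the Lipschitz constant refers to the Frobenius norm. A net argument gives $\mathsf P(\|X\|>C)\le e^{-N}$ and $\|\,\|X\|\,\|_{L^p}\le C\sqrt p$. Since $\mathsf E\|Xu\|^2\ge M/(KN)$, the event
$$\mathcal G=\{\|X\|\le C,\ \|Xu\|\ge c_0\}$$
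has probability at least $1-C/N$. On $\mathcal G$, both $\|w_\rho\|$ and $\hat h^Hw_\rho=1-q$ are bounded below. Always $\|w_\rho\|\le1/(2\sqrt\rho)$.

In the lower bounds, antennas are independent and are divided into groups. A subscript $j$ on a vector means that its entries outside group $j$ are set to zero.

**Lemma 2 (from [1]):** Suppose each of finitely many groups has $(\gamma_j+o(1))N$ antennas with temporally white noise of power $\lambda_j>0$. Suppose $h$ is independent of the noise and $\|h_j\|^2\to\theta_j$ in probability. Let $R$ be the diagonal matrix of noise powers and $\tilde w_\rho=w_\rho/(w_\rho^HRw_\rho)^{1/2}$. Then, in probability and uniformly on $\mathcal I$,
$$h_j^H\tilde w_\rho\to\Psi_j(\rho)=\frac{\theta_j}{\lambda_j+\kappa}\left[\frac{1-\sum_i\gamma_i\lambda_i^2/(\lambda_i+\kappa)^2}{\sum_i\lambda_i(\theta_i+\gamma_i\lambda_i)/(\lambda_i+\kappa)^2}\right]^{1/2}, \tag{9}$$
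where $\kappa>0$ solves $\rho=\kappa\,[1-\sum_i\gamma_i\lambda_i/(\lambda_i+\kappa)]$.

*Proof:* Put $\kappa=\rho/\tilde\delta$ in [1, Theorem 1] to obtain the noise power. For the numerator, use [1, eq. (62)] with $\Theta=hh_j^H$ and the independence of $\hat h-h$ and $\hat R$. Uniformity follows because the derivatives in $\rho$ are bounded on $\mathcal G$. ■

Fix $a\in(0,1/4]$. For $0\le\beta\le a$, an antenna has *type* $(\lambda,\beta)$ if its channel coefficient is an independent centered Gaussian variable of variance $\lambda(a-\beta)/N$ and its noise spectral density is
$$f(\omega)=\lambda\Big[1+\frac\beta N\sum_{|k|<N}e^{-ik(\omega+\omega_0)}\Big].$$
Then $|f/\lambda-1|\le2\beta$, and the noise power is $\lambda(1+\beta/N)$. If $\mathbb K=\mathbb R$, then $f$ is even, as required.

**Lemma 3:** (i) Changing $m$ antennas from types $(\lambda_i,0)$ to $(\lambda_i,\beta)$ changes the law of $X$ by at most $\beta d\sqrt{m/N}$ in total variation.

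(ii) If group $j$ has type $(\lambda,0)$, then $h_j=\frac a{1+a}\hat h_j+\tilde h_j$. Here $\tilde h_j$ is independent of $X$, and its entries in the group are i.i.d. centered Gaussian with variance $\lambda a/((1+a)N)$.

(iii) If group $j$ has type $(\lambda,\beta)$ with $\beta d\le1$, then every bounded $X$-measurable vector $v$ satisfies
$$h_j^Hv=\frac{a-\beta}{1+a}\,\hat h_j^Hv+O_P(N^{-1/2}).$$

*Proof:* A row $x$ of $X$ of type $(\lambda,\beta)$ is centered Gaussian with
$$\mathsf E[x^Hx]=\frac\lambda N\Sigma_\beta,\qquad \Sigma_\beta=I+\beta ee^H+(a-\beta)uu^H\succeq I.$$
The Kullback–Leibler divergence per row is at most
$$\mathrm{tr}\big[\Sigma_0^{-1}(\Sigma_\beta-\Sigma_0)\Sigma_\beta^{-1}(\Sigma_\beta-\Sigma_0)\big]\le\|\Sigma_\beta-\Sigma_0\|_F^2=2\beta^2d^2/N,$$
by (4). Pinsker's inequality gives (i).

Given $X$, the channel coefficients are independent Gaussian variables with means $(a-\beta)x\Sigma_\beta^{-1}u$ and variances at most $\lambda a/N$. Since $\Sigma_0^{-1}u=u/(1+a)$, Gaussian conditioning gives (ii). Part (iii) follows from $\|\Sigma_\beta^{-1}-\Sigma_0^{-1}\|\le\sqrt2\beta d/\sqrt N$. ■

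Our priors satisfy $\|h\|^2\le K$ with probability tending to one. For Theorem 1 it therefore suffices to exhibit a loss of order $\varepsilon_N$, with probability bounded below, under one of the resulting mixtures. In Appendices A and B we take
$$\beta=\beta_0\min\{\eta,1/d\}. \tag{10}$$
The constant $\beta_0$ is small enough that $\beta\le a/2$, $\beta d\le1$, (A2) holds, and the bound in Lemma 3(i) is at most $0.1$.

### A. Proof of Theorem 1(a)

Take $a=\min\{1/4,1/c\}$. For $\beta'\in\{0,\beta\}$, let $\mathsf P_{\beta'}$ give all antennas type $(1,\beta')$. Under this law,
$$g=\frac{a-\beta'}{1+a}(1-q)+O_P(N^{-1/2}),\qquad \nu=(1+\beta'/N)\|w_\rho\|^2. \tag{11}$$
Thus $\mathrm{Im}\,g=O_P(N^{-1/2})$, and $\mathrm{Re}\,g\in[c_0,1/2]$ with probability tending to one.

Each criterion equals $\varphi(\mathrm{Re}\,g)+O_P(1/N)$, where $\varphi(x)$ is respectively
$$x^2/\|w_\rho\|^2,\qquad (1-x)^2+\|w_\rho\|^2,\qquad x/\|w_\rho\|.$$
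These functions are observable. On $\mathcal G$, their derivatives are bounded away from zero on $[c_0,1/2]$. Any estimator $\hat{\mathsf J}$ therefore yields an estimator $\check g$ with
$$|\check g-\mathrm{Re}\,g|\le C|\hat{\mathsf J}-\mathsf J|+O_P(1/N).$$

Under $\mathsf P_0$, given $X\in\mathcal G$, the variable $\mathrm{Re}\,g$ is Gaussian with variance at least $c_0/N$. Hence $\check g$ has error at least $c_0N^{-1/2}$ with probability at least $1/3$. This suffices if $\beta<C_1N^{-1/2}$, for any fixed $C_1$.

Suppose $\beta\ge C_1N^{-1/2}$. On $\mathcal G$, the two centers in (11) differ by at least $c_1\beta$ for a constant $c_1>0$. So $\check g$ is at least $c_1\beta/2$ from one of them. By the total variation bound, under one of the two laws it is this far from the correct center with probability at least $0.45-o(1)$. For large $C_1$, $\mathrm{Re}\,g$ is within $c_1\beta/4$ of that center with probability at least $0.9$. The error is thus at least $c_1\beta/4$ with probability at least $1/3$. ■

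### B. Proof of Theorem 1(b)

*Step 1: Two competing loadings.* Take $a=1/4$, $\gamma_2=\min\{c,1\}/2$, and $b=\gamma_2/(1-\gamma_2)^2$. Under $\mathsf P_{\beta'}$, group 2 has $\lfloor\gamma_2N\rfloor$ antennas of type $(\Lambda,\beta')$. Group 1 contains the remaining antennas. It has white noise of power $\lambda$ and a deterministic channel $h_1$ of fixed direction and energy
$$\theta_1=\frac{b\,x\,\theta_2}{(1-\gamma_2)\Lambda^2},\qquad \theta_2=a\gamma_2\Lambda,\qquad x\in[\rho_-^2,\rho_+^2].$$

Formula (9) extends continuously to $\lambda=0$, where
$$\Psi_2=a\sqrt{\frac{\gamma_2}{1+a}}\sqrt{1-\frac{\gamma_2\Lambda^2}{(\Lambda+\kappa)^2}},\qquad \frac{\Psi_1}{\Psi_2}=\frac{\theta_1(\Lambda+\kappa)}{\theta_2\kappa}.$$
Here $\Psi_2$ is strictly increasing in $\rho$. Also $\kappa=\rho/(1-\gamma_2)+O(1/\Lambda)$. Hence, uniformly in $\rho$ and $x$,
$$\Psi:=\Psi_1+\Psi_2=a\sqrt{\frac{\gamma_2(1-\gamma_2)}{1+a}}\left[1+\frac b\Lambda\Big(\rho+\frac x\rho\Big)+O(\Lambda^{-2})\right].$$

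The function $\rho+x/\rho$ is strictly convex. It increases on $\mathcal I$ for $x=\rho_-^2$ and decreases for $x=\rho_+^2$. Let $\mathcal I_-,\mathcal I_0,\mathcal I_+$ be the closed left, middle, and right thirds of $\mathcal I$. Fix $\Lambda$ large and then $\lambda>0$ small, so that with uniform margins:

1. $\max_{\mathcal I_0}\Psi<\max_{\mathcal I}\Psi$ for all $x$.
2. $\max_{\mathcal I_+}\Psi-\max_{\mathcal I_-}\Psi$ is positive at $x=\rho_-^2$ and negative at $x=\rho_+^2$.
3. $\min_{\mathcal I_+}\Psi_2>\max_{\mathcal I_-}\Psi_2$ for all $x$.

Choose $K_0$ exceeding $1/\lambda$, $2\Lambda$, and $2\max_x(\theta_1+\theta_2)$. Decrease $\beta_0$ so that properties 1 and 2 also hold for $\Psi-(\beta'/a)\Psi_2$ whenever $0\le\beta'\le\beta$.

*Step 2: A tie to within $N^{-1/2}$.* Normalize $\tilde w_\rho$ with the noise covariance of $\mathsf P_0$, and define
$$\psi_{\beta'}(\rho)=\Big|\Big(h_1+\frac{a-\beta'}{1+a}\hat h_2\Big)^H\tilde w_\rho\Big|.$$
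Let $v_{\beta'}(\rho)$ be $\tilde w_\rho$ times the unimodular scalar that makes this inner product nonnegative. Put $\phi_{\beta'}=\mathrm{Re}(\hat h_2^Hv_{\beta'})/(1+a)$. Wherever $\psi_{\beta'}>0$, we have $\partial\psi_{\beta'}/\partial\beta'=-\phi_{\beta'}$.

Under $\mathsf P_0$, Lemmas 2 and 3(ii) give
$$\psi_{\beta'}=\Psi-(\beta'/a)\Psi_2+o_P(1),\qquad \phi_{\beta'}=\Psi_2/a+o_P(1),$$
uniformly in $\rho$ and $\beta'$. By compactness, this also holds when $x$ varies with $N$.

Let $\Gamma=\max_{\mathcal I_+}\psi_{\beta/2}-\max_{\mathcal I_-}\psi_{\beta/2}$. For $X\in\mathcal G$, this is a bounded Lipschitz function of $(X,x)$, with constants independent of $N$. Extend it to all $X$ with the same bounds. The $\mathsf P_0$-mean of the extension is continuous in $x$. By property 2, it changes sign for large $N$. Choose $x$ to make it zero.

Under $\mathsf P_0$, $X$ is Gaussian with covariance at most $CI/N$, so concentration gives $\Gamma=O_P(N^{-1/2})$. Consequently there is an event $\mathcal E\subset\mathcal G$, determined by $X$, with $\mathsf P_0(\mathcal E)\ge0.9$, on which, for all $\beta'\in[0,\beta]$,
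$$|\Gamma|\le C_2N^{-1/2},\qquad \psi_{\beta'}\ge c_1,\qquad \max_{\mathcal I_0}\psi_0\le\max_{\mathcal I}\psi_0-c_1, \tag{12}$$
$$\min_{\mathcal I_+}\phi_{\beta'}-\max_{\mathcal I_-}\phi_{\beta'}\ge c_1. \tag{13}$$
The construction also works with $\beta$ replaced by zero, with the same constants.

*Step 3: The case $\beta\ge C_1N^{-1/2}$.* Work on $\mathcal E$. If $\hat\rho\in\mathcal I_-$, compare it with a maximizer of $\psi_{\beta/2}$ on $\mathcal I_+$. Integrating (13) over $[0,\beta/2]$ gives
$$\max_{\mathcal I}\psi_0-\psi_0(\hat\rho)\ge c_1\beta/2-C_2N^{-1/2}.$$
By (12), this also holds for $\hat\rho\in\mathcal I_0$. If $\hat\rho\in\mathcal I_+$, integrating over $[\beta/2,\beta]$ gives the same inequality for $\psi_\beta$. Moreover,
$$\mathsf P_0(\mathcal E,\hat\rho\notin\mathcal I_+)+\mathsf P_\beta(\mathcal E,\hat\rho\in\mathcal I_+)\ge0.8.$$

For $\beta'\in\{0,\beta\}$ and any $X$-measurable $\rho$, Lemma 3(iii) gives
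$$\sqrt{\mathsf{SNR}(w_\rho)}=\psi_{\beta'}(\rho)+O_P(N^{-1/2})\qquad\text{under }\mathsf P_{\beta'}.$$
Since $\psi_{\beta'}\ge c_1$, for large $C_1$ one of the two laws has SNR loss at least $c_0\beta$ with probability at least $0.3$.

*Step 4: The case $\beta<C_1N^{-1/2}$.* Use Step 2 with $\beta=0$, and work on $\mathcal E$ under $\mathsf P_0$. For any $X$-measurable $\rho$,
$$\sqrt{\mathsf{SNR}(w_\rho)}=\psi_0(\rho)+\mathrm{Re}\big(\tilde h_2^Hv_0(\rho)\big)+O_P(1/N).$$
Choosing $\hat\rho\in\mathcal I_0$ loses a constant, by (12). Otherwise let $\rho'$ maximize $\psi_0$ on the opposite outer third. Then $\psi_0(\rho')-\psi_0(\hat\rho)\ge-C_2N^{-1/2}$.

By (13) and $\|\hat h_2\|\le C$, the group-2 part of $v_0(\rho')-v_0(\hat\rho)$ has norm at least $c_0$. Given $X$, the difference of the two terms containing $\tilde h_2$ is therefore centered Gaussian with variance at least $c_0/N$. It exceeds $(C_2+1)N^{-1/2}$ with probability bounded below. The SNR loss is then at least $c_0N^{-1/2}$. ■

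### C. Proof of Theorem 2

Put $a=\delta/4$ and $L=\lceil24/\delta\rceil$. For a small $b>0$, give group $j=1,\dots,L$ a total of $\lfloor b^jN\rfloor$ antennas and the level $\lambda_j=b^{-4Lj}$. Group 0 contains the remaining antennas, with unit white noise and zero channel. Let $R$ be the diagonal matrix of these levels.

Under $\mathsf P_0$, every group $j\ge1$ has type $(\lambda_j,0)$. Under $\mathsf P_j$, group $j$ keeps this type, and every other group $i\ge1$ has type $(\lambda_i,a)$. Thus only group $j$ carries signal under $\mathsf P_j$. All these noises satisfy the stated near-whiteness bounds. By Lemma 3(i), for small $b$ the laws of $X$ under $\mathsf P_j$ and $\mathsf P_0$ are within $1/L$ in total variation.

*A loaded filter performs well.* Set $\rho_j=b^{2L}\lambda_j$ and $\mu_j=a^2b^j/(1+a)$. With $\pi_i=\lambda_i/(\lambda_i+\kappa)$, formula (9) under $\mathsf P_0$ reads
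$$\Psi_j(\rho_j)^2=\frac{(ab^j\pi_j)^2\big(1-\sum_i\gamma_i\pi_i^2\big)}{\gamma_0\pi_0^2+(1+a)\sum_{i\ge1}b^i\pi_i^2}.$$
Since $\kappa\ge\rho_j$, we have $\pi_i\le b^{2L}$ for $i<j$. As $b\to0$, it follows that $\sum_i\gamma_i\pi_i\to0$, $\kappa/\rho_j\to1$, and $\pi_j\to1$. Hence $\Psi_j(\rho_j)^2/\mu_j\to1$. Fix $b$ so that all these ratios exceed $1/2$.

By Lemma 3(ii),
$$\mathsf E_j[\mathsf{SNR}(w_{\rho_j})\mid X]\ge\frac1{1+a/N}\Big|\frac a{1+a}\hat h_j^H\tilde w_{\rho_j}\Big|^2.$$
The right side is a function of $X$ that converges to $\Psi_j(\rho_j)^2$ under $\mathsf P_0$. The total variation bound gives $\mathsf E_j\mathsf{SNR}(w_{\rho_j})\ge\mu_j/4$ for large $N$.

*No design performs well for every $j$.* Put $p_j=\lambda_j\|v_j\|^2/(v^HRv)$, with $p_j=0$ if $v=0$. Since $\sum_jp_j\le1$, some $j\ge1$ has $\mathsf E_0p_j\le1/L$, and hence $\mathsf E_jp_j\le2/L$. Using $R_0\succeq R$, Lemma 3(ii), and Cauchy–Schwarz,
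$$\mathsf E_j[\mathsf{SNR}(v)\mid X]\le\Big(\frac a{1+a}\Big)^2\frac{\|\hat h_j\|^2}{\lambda_j}\,p_j+\frac aN.$$
Also $\|\hat h_j\|^2/\lambda_j\to(1+a)b^j$ in $L^1$. Therefore $\mathsf E_j\mathsf{SNR}(v)\le3\mu_j/L$ for large $N$, and
$$\mathsf E_j\big[\delta\,\mathsf{SNR}(w_{\rho_j})-\mathsf{SNR}(v)\big]\ge\delta\mu_j/8.$$

Take $K=2\lambda_L$ and $\mathcal I=[\rho_1,\rho_L]$. Since $\mathsf{SNR}\le\|h\|^2$ in these models, the event $\|h\|^2>K$ contributes $o(1)$ to the expectation. Some deterministic $h$ with $\|h\|^2\le K$ thus makes it at least $\delta\mu_j/9$. Both assertions follow with $\theta=\mu_L/9$. ■

### D. Proof of Lemma 1

The upper bound follows from (4), because $ee^H$ is Toeplitz. For the lower bound we may assume that $N\ge2$ and that $\Delta$ is below a small universal constant, since $d\le\sqrt N$.

Let $T=P_{\mathcal T}(uu^H)$, $L=\lfloor N/2\rfloor$, $x=(u_1,\dots,u_{N-L})^T$, and $y=(u_{L+1},\dots,u_N)^T$. The corresponding principal blocks of $T$ coincide, so $\|xx^H-yy^H\|_F\le2\Delta$. Choose a unimodular $\lambda\in\mathbb K$ with $(\lambda x)^Hy\ge0$. Since $\|x\|^2+\|y\|^2\ge1$,
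$$2\|xx^H-yy^H\|_F^2\ge(\|x\|^2+\|y\|^2)^2-4|x^Hy|^2\ge\|y-\lambda x\|^2.$$

Extend $z=(u_1,\dots,u_L)^T$ to $p\in\mathbb K^N$ by $p_{t+L}=\lambda p_t$. As $N\le2L+1$, we have $\|u-p\|\le2\|y-\lambda x\|\le6\Delta$. Hence $\|pp^H-T\|_F\le C\Delta$ and $\|z\|^2\ge1/4$.

For each $0\le k<L$, the numbers $p_{t+k}p_t^*$, $1\le t\le L$, lie on one diagonal of $pp^H$, where $T$ is constant. Summing their squared deviations from their averages gives
$$\|z\|^4-\frac1L\sum_{k=0}^{L-1}\Big|\sum_{t=1}^Lp_{t+k}p_t^*\Big|^2\le C\Delta^2.$$

Expand $z$ in the orthonormal basis $L^{-1/2}(e^{i\omega t})_{t\le L}$, where $e^{i\omega L}=\lambda$, with coefficients $z_\omega$. The inner sum equals $\sum_\omega|z_\omega|^2e^{i\omega k}$. By Parseval's identity, the left side is $\|z\|^4-\sum_\omega|z_\omega|^4$. Thus
$$\|z\|^2-\max_\omega|z_\omega|^2\le C\Delta^2.$$
The dominant tone obeys the same recursion as $p$. Therefore $p$, and hence $u$, lies within $C\Delta$ of a multiple of it.

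If $\mathbb K=\mathbb R$, then $\lambda=\pm1$ and $|z_\omega|=|z_{-\omega}|$. The dominant coefficient carries more than half the energy, so its frequency is $0$ or $\pi$. In both cases $d/\sqrt N\le C\Delta$. ■

### E. Proof of Theorem 3

To obtain uniformity, let $\rho$ range over a fixed contour in $\{\mathrm{Re}\,\rho>0\}$ that encloses $\mathcal I$ and is symmetric about the real axis. For a function of $\rho$, write $\Phi^\sharp(\rho)=\Phi(\rho^*)^H$. A bar denotes expectation. Put
$$G=(XX^H+\rho I)^{-1},\qquad H=GX,\qquad w=Hu,\qquad \nu=w^\sharp R_0w.$$
Then $X^HH=I-Q$ and $XQ=\rho H$. The matrices $G,H,Q$ have bounded spectral norms, and
$$\mathrm{Re}\,Q\succeq c_0(1+\|X\|^2)^{-1}I,\qquad \mathrm{Re}\,\bar Q\succeq c_0I. \tag{14}$$

Their derivatives in a direction $Z'$ are
$$\begin{aligned}\partial G&=-GZ'H^\sharp-HZ'^HG,\\ \partial H&=GZ'Q-HZ'^HH,\\ \partial Q&=-QZ'^HH-H^\sharp Z'Q.\end{aligned} \tag{15}$$
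All three are thus $C$-Lipschitz in Frobenius norm. Gaussian integration by parts replaces an explicit factor $Z$ by an independent copy $Z'$ and differentiates the other factors in the direction $Z'$.

*Step 1: Covariance maps.* Define deterministic linear maps
$$\mathcal S(Y)=\mathsf E[Z^HYZ],\quad \tilde{\mathcal S}(Y)=\mathsf E[ZYZ^H],\quad \mathcal C(Y)=\mathsf E[Z^HYZ^H],\quad \tilde{\mathcal C}(Y)=\mathsf E[ZYZ].$$
The first two preserve adjoints and positivity. By stationarity, $\mathcal S(Y)$ is Toeplitz. Also $\|\mathcal S(Y)\|\le C\|Y\|$ and $\tilde{\mathcal S}(I)=R_0$.

The coefficients of $\mathcal S$ and of $\tilde{\mathcal S}$ are the entries of $\mathrm{Cov}(\mathrm{vec}\,Z)$. Their squared moduli sum to at most $MN(K/N)^2\le C$. Both maps are therefore bounded in Frobenius norm. Applying (8) entrywise, every $C$-Lipschitz matrix function $\Phi$ of the appropriate size satisfies
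$$\mathsf E\|\mathcal S(\Phi-\bar\Phi)\|_F^2\le C/N,\qquad \mathsf E\|\tilde{\mathcal S}(\Phi-\bar\Phi)\|_F^2\le C/N. \tag{16}$$

The maps $\mathcal C$ and $\tilde{\mathcal C}$ vanish for circular noise. For real noise, column $t$ of $\tilde{\mathcal C}(Y)$ is $N^{-1}\sum_{t'}R_{t'-t}y_{t'}$, where $y_{t'}^T$ is row $t'$ of $Y$. The block Toeplitz matrix $(R_{t'-t})$ has norm at most $K$, and $\mathcal C(Y)=\tilde{\mathcal C}(Y^H)^H$. Hence
$$\|\mathcal C(Y)\|_F,\ \|\tilde{\mathcal C}(Y)\|_F\le\frac KN\|Y\|_F\le CN^{-1/2}\|Y\|. \tag{17}$$

*Step 2: An approximate inverse of $\bar Q$ in $\mathcal V$.* Integration by parts and (15) give
$$\mathsf E[Z^HH]=\mathsf E[\mathcal S(G)Q-\mathcal C(H)H],\qquad \mathsf E[ZQ]=-\mathsf E[\tilde{\mathcal S}(Q)H+\tilde{\mathcal C}(H^\sharp)Q].$$
Substitute these into $X^HH=I-Q$ and $XQ=\rho H$. By (16) and (17), with errors measured in Frobenius norm,
$$I-\bar Q=uh^H\bar H+\mathcal S(\bar G)\bar Q+O(N^{-1/2}),$$
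$$(\rho I+\tilde{\mathcal S}(\bar Q))\bar H=hu^H\bar Q+O(N^{-1/2}).$$

The real part of $\rho I+\tilde{\mathcal S}(\bar Q)$ is at least $(\mathrm{Re}\,\rho)I$, so its inverse is bounded. Define
$$\xi=h^H(\rho I+\tilde{\mathcal S}(\bar Q))^{-1}h,\qquad A=I+\mathcal S(\bar G)+\xi uu^H.$$
Then $A\in\mathcal V$, $A^\sharp=A$, and $\|A\|\le C$. The second equation gives $h^H\bar H=\xi u^H\bar Q+O(N^{-1/2})$. Combining this with the first equation and with (8) yields
$$\|A\bar Q-I\|_F+\|\bar QA-I\|_F+\|g-\xi q\|_{L^2}\le CN^{-1/2}. \tag{18}$$
The bound on the second term follows from that on the first by applying $\sharp$.

*Step 3: The noise power.* Let $\zeta=u-AQu$, which is bounded and Lipschitz. Since $(I-Q)u=gu+Z^Hw$,
$$\zeta=Z^Hw-\mathcal S(\bar G)Qu+(g-\xi q)u. \tag{19}$$
By (15), $\partial\zeta^\sharp=u^HQZ'^HHA+w^\sharp Z'QA$. Integration by parts gives
$$\mathsf E[\zeta^\sharp Z^Hw]=\mathsf E\big[\zeta^\sharp\mathcal S(G)Qu+w^\sharp\tilde{\mathcal S}(QA)w-\zeta^\sharp\mathcal C(H)w+u^HQ\,\mathcal C(HA)w\big].$$
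The last two terms are $O(N^{-1/2})$ by (17). By (16) and (18), we may replace $\mathcal S(G)$ by $\mathcal S(\bar G)$ and $\tilde{\mathcal S}(QA)$ by $R_0$ at the same cost. Then (19) gives $\mathsf E[\zeta^\sharp\zeta-\nu]=O(N^{-1/2})$. By (8),
$$\mathsf E|\zeta^\sharp\zeta-\nu|\le CN^{-1/2}. \tag{20}$$

*Step 4: The error in (5).* By (14), the map $V\mapsto P(VQ)$ is coercive on $\mathcal V$. Thus $\hat A$ exists, is unique, and is analytic for $\mathrm{Re}\,\rho>0$. The error $U=\hat A-A$ satisfies
$$P(UQ)=P(I-AQ).$$

Let $V_1$ be a unit-norm element of $\mathcal V\ominus\mathcal T$, or zero if this space is trivial. Let $V_2,\dots,V_{2N}$ be the indicators of the diagonals, normalized in Frobenius norm and ordered by increasing length. The nonzero $V_k$ form an orthonormal basis of $\mathcal V$, and $\|V_k\|\le\sqrt{3/k}$.

By (8) and (18), every deterministic $Y$ satisfies $\|\langle Y,I-AQ\rangle\|_{L^p}\le C\|Y\|_F\sqrt{p/N}$. Summing squares over the basis, and using (14) and Hölder's inequality, we obtain
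$$\|\,\|U\|_F\,\|_{L^p}\le Cp^{3/2}. \tag{21}$$
We claim that linear functionals of $U$ are much smaller:
$$r_p:=\sup_{\|Y\|_F\le1}\|\langle Y,U\rangle\|_{L^p}\le Cp^3N^{-1/2},\qquad p\ge2, \tag{22}$$
where the supremum is over deterministic $Y$.

The map $V\mapsto P(V\bar Q)$ has a bounded inverse on $\mathcal V$. For each such $Y$ there is therefore a deterministic $Y'\in\mathcal V$ with $\|Y'\|_F\le C$ and $\langle Y,U\rangle=\langle Y',U\bar Q\rangle$. Writing $U=\sum_k\alpha_kV_k$ with $\alpha_k=\langle V_k,U\rangle$, we get
$$\langle Y,U\rangle=\langle Y',I-AQ\rangle-\sum_k\alpha_k\chi_k,\qquad \chi_k=\langle Y',V_k(Q-\bar Q)\rangle.$$
By (8), $\|\chi_k\|_{L^{2p}}\le C\sqrt{p/(kN)}$. Split the sum at $k=\tau N$.

- For $k\le\tau N$, Hölder's inequality bounds the contribution in $L^p$ by $C\sqrt{p\tau}\,r_{2p}$.
- For $k>\tau N$, Cauchy–Schwarz and (21) bound it by $Cp^2/\sqrt{\tau N}$.

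Taking $\tau=\tau_0/p$ with a small constant $\tau_0$ gives
$$r_p\le Cp^{5/2}N^{-1/2}+r_{2p}/16.$$
The quantity $r_*=\sup_{p\ge2}r_p/p^3$ is finite by (21), and it satisfies $r_*\le CN^{-1/2}+r_*/2$. This proves (22).

We also need a spectral norm bound. Let $\sigma(\omega)$ be the trigonometric polynomial whose coefficients are the values on the diagonals of $P_{\mathcal T}U$. For each $\omega$, it is a linear functional of $U$ with squared norm $\sum_{|k|<N}(N-|k|)^{-1}\le C\log N$. Since $\sigma^4$ has fewer than $8N$ coefficients,
$$\|P_{\mathcal T}U\|^8\le\sup_\omega|\sigma|^8\le\frac{8N}{2\pi}\int_0^{2\pi}|\sigma|^8\,d\omega.$$
By (22), the expectation is at most $C(\log N)^4N^{-3}\le CN^{-2}$. Adding the term $\alpha_1V_1$ gives
$$\mathsf E\|U\|^2\le CN^{-1/2}. \tag{23}$$

*Step 5: The estimate of $\nu$.* Extend it analytically as $\hat\nu=(\zeta-UQu)^\sharp(\zeta-UQu)$. The term quadratic in $U$ is controlled by (23). The linear terms are $\zeta^\sharp UQu$ and its image under $\sharp$. With $\chi_k'=\zeta^\sharp V_kQu$,
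$$\zeta^\sharp UQu=\mathrm{tr}\big(U\,\mathsf E[Qu\zeta^\sharp]\big)+\sum_k\alpha_k(\chi'_k-\mathsf E\chi'_k).$$
The first term has $L^1$ norm $O(N^{-1/2})$ by (22). By (8) and (22), the sum has $L^1$ norm at most
$$\sum_{k\le2N}\frac C{\sqrt N}\frac1{\sqrt{kN}}\le CN^{-1/2}.$$
Together with (20), this gives $\mathsf E|\hat\nu-\nu|\le CN^{-1/2}$.

*Step 6: The estimate of $g$.* By (18) and (22),
$$\mathsf E|\hat g-g|\le C(1+\|B\|_F)N^{-1/2}+C|\langle B,A\rangle-\xi|.$$
In the second case of (6), $\langle B,A\rangle=\xi$, and Lemma 1 gives $\|B\|_F=1/\Delta\le C\sqrt N/d$. In this case $1/d\le2\varepsilon_N$.

In the first case, $e'\perp e$, so the denominator in (6) is at least $1/2$ by (4). Hence $\|B\|_F\le C$ and $\langle B,A\rangle-\xi=\langle B,\mathcal S(\bar G)\rangle$. Let $\mathcal F_N(\vartheta)=N^{-1}|\sum_{t=1}^Ne^{it\vartheta}|^2$ be the Fejér kernel, which has mean one. Then
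$$e_\omega^H\mathcal S(\bar G)e_\omega=\frac1{2\pi N}\int_0^{2\pi}\mathrm{tr}[\bar G\,F(\vartheta-\omega)]\,\mathcal F_N(\vartheta)\,d\vartheta.$$
By (A2), this changes by at most $C\eta$ when $\omega$ increases by $2\pi/N$. In this case $\eta\le\varepsilon_N$. Thus $\mathsf E|\hat g-g|\le C\varepsilon_N$ in both cases.

*Step 7: Uniformity and calibration.* The errors $\hat g-g$ and $\hat\nu-\nu$ are analytic for $\mathrm{Re}\,\rho>0$. Cauchy's formula bounds their suprema on $\mathcal I$ by constants times the integrals of their moduli over the contour. Taking expectations proves the first two assertions.

The true and clipped criteria are bounded, and $\nu\ge c_0$ on $\mathcal G$. Therefore
$$|\hat{\mathsf J}-\mathsf J|\le C\big(|\hat g-g|+|\hat\nu-\nu|+\mathbf 1_{\mathcal G^c}\big)$$
throughout $\mathcal I$. Finally, the SNR loss of $\hat\rho$ is at most $2\sup_{\mathcal I}|\widehat{\mathsf{SNR}}-\mathsf{SNR}|+1/N$. ■
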